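# A Short Proof of the Messner–Pavoni Result on the Recursive Saddle Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner and Pavoni (2004) solve a linear contracting problem with the recursive saddle point method of Marcet and Marimon. They find that the method returns the right value but admits infeasible and suboptimal plans. We give a shorter proof of their result, for all the parameter values they consider. After a change of variable, the recursive objective is a constant plus a combination of the positive and negative parts of a single number. The value and all saddle points can be read off the two coefficients. The same identity settles their nonconcave example, under a parameter restriction which that example satisfies.

**Keywords:** Recursive saddle point, recursive contracts, co-state variables.
**JEL code:** C61, C63.

## 1 Introduction

Marcet and Marimon (1999) (henceforth MM) make problems with forward-looking constraints recursive by using accumulated Lagrange multipliers as state variables. Their technique has become a standard tool, for instance in optimal taxation (Aiyagari, Marcet, Sargent and Seppälä, 2002) and in models with limited enforcement (Kehoe and Perri, 2002).

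Messner and Pavoni (2004) (henceforth MP) showed that the technique can produce wrong solutions. In their example a principal divides a constant endowment with an agent who is free to walk away, and both have linear utility. Their main result, Proposition 1, gives a solution of the recursive saddle point equation together with its complete policy correspondences. These policies generate all optimal plans, but also plans which are infeasible and plans which are feasible but suboptimal.

In this paper we prove that result in a simpler way. The proof of MP searches for mutual best replies. It divides the possible multipliers into ranges, finds the best transfer on each range, and eliminates ranges by contradiction. The check of the functional equation is left to the reader, and a second search is carried out for a nonconcave variant.

Our proof needs no such search. We take as choice variable $x$, the difference between next period's welfare weights. Up to a constant, the objective then becomes

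$$(a-c)\,x^+ + (b-a)\,x^-,$$

where $a$ is the transfer and $c<b$ are constants. Maximizing over $a$ leaves a V-shaped function of $x$, whose lowest admissible point gives both the multiplier and the value. The transfers are then determined by the two coefficients. The nonconcave variant differs only by a penalty term.

The result and the value function are due to MP, and Section 4.2 says which steps of their proof we retain.[^1] Later work has concentrated on repairing the method. Cole and Kubler (2012) add lotteries over the extreme points of flat parts of the Pareto frontier to the state. Marimon and Werner (2021), extending Marcet and Marimon (2019), impose an envelope selection condition. Shen, Kübler and Zhou (2025) recover optimal lotteries in nonconvex problems. Messner, Pavoni and Sleet (2012) study the general relation between primal and dual recursions. We use none of these results, and we are not aware of a shorter derivation of MP's proposition in this literature.

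Section 2 states the problem and finds its true solutions. Section 3 contains the proof. Section 4 interprets it and compares it with the original one, and Section 5 concludes. The nonconcave example is treated in the appendix.

[^1]: All comparisons refer to the 2004 working paper. We have not consulted the journal version, Messner and Pavoni (2016).

## 2 The Problem

Throughout, $y>\bar a>b>0$ and $0<\beta<1$. The principal chooses transfers $a_t\in[0,\bar a]$ to solve

$$\sup_{\{a_t\}}\ \sum_{t=0}^\infty\beta^t(y-a_t)\qquad\text{s.t.}\qquad U_t:=\sum_{n=0}^\infty\beta^n a_{t+n}\ \ge\ \frac{b}{1-\beta}\quad\forall t\ge0. \tag{1}$$

We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and we set

$$Y=\frac{y}{1-\beta},\qquad B=\frac{b}{1-\beta},\qquad c=\frac{b-\beta\bar a}{1-\beta},\qquad \underline a=\max\{0,c\}.$$

These constants satisfy

$$\bar a-c=\frac{\bar a-b}{1-\beta}>0,\qquad b-c=\beta(\bar a-c)>0. \tag{2}$$

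In particular $\underline a<b$.

The principal's payoff is $Y-U_0$, and the constant plan $a_t=b$ meets every constraint with equality. Hence the value of (1) is $Y-B$, and its set of solutions is

$$A^*=\big\{\{a_t\}\in[0,\bar a]^\infty:\ U_0=B,\ \ U_t\ge B\ \ \forall t\big\}.$$

## 3 The solutions generated by the MM approach

The state of the MM method is a pair of weights $\mu=(\mu^0,\mu^1)\in\mathbb R^2_+$, one for the principal and one for the agent. It starts at $(1,0)$ and moves to $\mu+\gamma$, where $\gamma=(\gamma^0,\gamma^1)\ge0$ is the current multiplier. The functional equation is[^2]

$$W(\mu)=\sup_{a\in[0,\bar a]}\ \inf_{\gamma\ge0}\ L(a,\gamma), \tag{3}$$

$$L(a,\gamma)=(\mu^0+\gamma^0)(y-a)+(\mu^1+\gamma^1)a-\gamma^1B+\beta W(\mu+\gamma).$$

The policies at $\mu$ are the saddle points of $L$, that is, the pairs $(a,\gamma)$ with $L(a',\gamma)\le L(a,\gamma)\le L(a,\gamma')$ for all admissible $a'$ and $\gamma'$.

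We use one textbook observation (cf. Rockafellar, 1970, Lemma 36.2).

> **(S)** Suppose that $\min_\gamma\sup_aL=v$, and that some $a$ *guarantees* $v$, meaning that $L(a,\gamma)\ge v$ for all $\gamma$. Then $\sup_a\inf_\gamma L=v$. The saddle points are exactly the pairs in which $a$ guarantees $v$ and $\gamma$ minimizes $\sup_aL$.

Indeed, $\inf L(a,\cdot)\le v\le\sup L(\cdot,\gamma)$ for every pair $(a,\gamma)$, and the pair is a saddle point if and only if the two outer terms coincide.

**Proposition 1** (MP). *Let $y>\bar a>b>0$ and $0<\beta<1$. The function*

$$W^*(\mu)=\frac{1}{1-\beta}\max\big\{\mu^0(y-b)+\mu^1b,\ \ \mu^0(y-\bar a)+\mu^1\bar a\big\}$$

*solves (3). With $W=W^*$, the saddle points at $\mu$ are exactly the pairs with $\gamma=\phi_\gamma(\mu)$ and $a\in\phi_a(\mu)$, where*

$$\phi_\gamma(\mu)=\big(0,(\mu^0-\mu^1)^+\big),\qquad 
\phi_a(\mu)=\begin{cases}\{\bar a\}&\text{if }\mu^0<\mu^1,\\ [\underline a,\bar a]&\text{if }\mu^0=\mu^1,\\ [\underline a,b]&\text{if }\mu^0>\mu^1.\end{cases}$$

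*Proof.* Since $y>a$ and $W^*$ is increasing in $\mu^0$, $L$ is strictly increasing in $\gamma^0$. Fixing $\gamma^0=0$ therefore changes neither the value nor the saddle points.

Let $d=\mu^1-\mu^0$ and $x=d+\gamma^1$, so that $x$ ranges over $[d,\infty)$. Put $K=\mu^0Y+dB$. By (2) we have $W^*(\mu)=K+(\bar a-c)d^+$, and

$$
\begin{aligned}
L&=\mu^0y+ax-(x-d)B+\beta\big[\mu^0Y+xB+(\bar a-c)x^+\big]\\
&=K+(a-c)\,x^++(b-a)\,x^-.
\end{aligned}\tag{4}
$$

At most one of $x^+$ and $x^-$ is nonzero, so

$$\max_{a\in[0,\bar a]}L=K+(\bar a-c)\,x^++b\,x^-. \tag{5}$$

Both coefficients in (5) are positive. Its unique minimizer on $[d,\infty)$ is thus $x=d^+$, that is $\gamma^1=d^-$, and its minimum is $W^*(\mu)$.

By (4), a transfer $a$ guarantees $W^*(\mu)$ if and only if

$$(a-c)\,x^++(b-a)\,x^-\ \ge\ (\bar a-c)\,d^+\qquad\forall x\ge d. \tag{6}$$

If $d>0$, taking $x=d$ forces $a=\bar a$, and this transfer satisfies (6). If $d\le0$, the right side is zero. Then (6) says that $a\ge c$ and, when negative $x$ are available ($d<0$), also that $a\le b$. So the transfers which guarantee $W^*(\mu)$ form the nonempty set $\phi_a(\mu)$, and (S) gives all the claims. $\square$

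Let $A^{MM}$ be the set of plans which these policies generate from $\mu=(1,0)$.

**Corollary 1** (MP). *Under the assumptions of Proposition 1, $W^*(1,0)$ is the value of (1), and*

$$A^*\ \subsetneq\ A^{MM}=[\underline a,b]\times[\underline a,\bar a]\times[\underline a,\bar a]\times\cdots. \tag{7}$$

*The set $A^{MM}$ contains both an infeasible plan and a feasible plan which is not optimal.*

*Proof.* We have $W^*(1,0)=Y-B$. Under $\phi_\gamma$ the state moves from $(1,0)$ to $(1,1)$ and stays there, which gives the formula for $A^{MM}$.

A plan in $A^*$ has $B\le U_t\le\bar a/(1-\beta)$ for all $t$, and $U_0=B$. Hence $a_t=U_t-\beta U_{t+1}\ge c$ and $a_0\le B-\beta B=b$, so the plan lies in $A^{MM}$.

The smallest plan in $A^{MM}$ is $(\underline a,\underline a,\dots)$. It has $U_0<B$ and is infeasible. The largest is $(b,\bar a,\bar a,\dots)$. It has $U_t>B$ for all $t$, so it is feasible but not optimal. $\square$

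Mixtures of these two plans also belong to $A^{MM}$. The principal's payoffs on $A^{MM}$ therefore fill the interval from $Y-b-\beta\bar a/(1-\beta)$ to $Y-\underline a/(1-\beta)$.[^3]

[^2]: This is equation (4) of MP, with their choice $R=0$ and with the law of motion substituted. Their constraint $\mu+\gamma\ge0$ holds automatically on $\mathbb R^2_+$. Our proof of Proposition 1 does not use the sign of $\mu$, so it applies to (3) on all of $\mathbb R^2$. Like MP, we make no claim that (3) has a unique solution.

[^3]: MP print $y$ for the upper endpoint, which appears to be a slip.

## 4 Discussion

### 4.1 What do the two coefficients mean?

The continuation utilities which can be promised to the agent form the interval $I=[B,\bar a/(1-\beta)]$. A transfer $a$ followed by a promise $U'$ leaves a slack of $a+\beta U'-B$ in the participation constraint. This slack is $a-b$ for the lowest promise and $a-c$ for the highest. Identity (4) can therefore be written as

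$$L=K+\max_{U'\in I}\ x\,(a+\beta U'-B).$$

Along the path from $(1,0)$ we have $x=0$ in every period, so every promise attains this maximum. A transfer is accepted because some promise would justify it. Next period's state is $(1,1)$ whichever promise that was, and so nothing requires the promise to be kept. This is the explanation which MP give in their Section 4.1. Here it is visible in the formula from which the proposition is proved.

### 4.2 The relation to the original proof

We take from MP the candidate $W^*$, the observation that $\gamma^0=0$, and the idea behind the inclusion in (7). The numbers $a-b$ and $a-c$ also occur in their proof, as one-sided slopes in $\gamma^1$.

The difference lies in how the saddle points are found. MP determine the transfer and the multiplier jointly. They first treat $\mu^0<\mu^1$. For $\mu^0\ge\mu^1$ they exclude multipliers above $\mu^0-\mu^1$ by one contradiction and multipliers below it by another. They then ask which transfers make the remaining multiplier a best reply, and the value requires a further substitution.

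With (4) and (S) the two choices separate. Formula (5) yields the multiplier, its uniqueness and the value at all states at once, and (6) yields the transfers. The only case distinction left is the one in the definition of $\phi_a$. No minimax theorem, duality theorem or result of MM is needed.

The separation also makes a second search unnecessary in the nonconcave example. There the objective is lowered only at interior transfers, and (5) does not depend on these.

## 5 Conclusion

In the linear example of MP, the value function and all recursive saddle points follow from the single identity (4). For every $y>\bar a>b>0$ and $0<\beta<1$, the resulting conditions are necessary for optimality, but they imply neither optimality nor feasibility. The argument is tailored to this example and its variant below, and we make no claim about the MM method in general.

## 6 References

AIYAGARI, S. R., A. MARCET, T. J. SARGENT AND J. SEPPÄLÄ (2002): "Optimal Taxation without State-Contingent Debt"; *Journal of Political Economy*, Vol. 110(6), 1220–1254.

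COLE, H. AND F. KUBLER (2012): "Recursive Contracts, Lotteries and Weakly Concave Pareto Sets"; *Review of Economic Dynamics*, Vol. 15(4), 479–500.

KEHOE, P. AND F. PERRI (2002): "International Business Cycles with Endogenous Incomplete Markets"; *Econometrica*, Vol. 70(3), 907–928.

MARCET, A. AND R. MARIMON (1999): "Recursive Contracts"; Universitat Pompeu Fabra Working Paper 337.

MARCET, A. AND R. MARIMON (2019): "Recursive Contracts"; *Econometrica*, Vol. 87(5), 1589–1631.

MARIMON, R. AND J. WERNER (2021): "The Envelope Theorem, Euler and Bellman Equations, without Differentiability"; *Journal of Economic Theory*, Vol. 196.

MESSNER, M. AND N. PAVONI (2004): "On the Recursive Saddle Point Method"; IGIER Working Paper 255.

MESSNER, M. AND N. PAVONI (2016): "On the Recursive Saddle Point Method"; *Dynamic Games and Applications*, Vol. 6(2), 161–173.

MESSNER, M., N. PAVONI AND C. SLEET (2012): "Recursive Methods for Incentive Problems"; *Review of Economic Dynamics*, Vol. 15(4), 501–525.

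ROCKAFELLAR, R. T. (1970): *Convex Analysis*; Princeton: Princeton University Press.

SHEN, C., F. KÜBLER AND Z. ZHOU (2025): "Recursive Contracts in Non-Convex Environments"; arXiv:2511.20303.

## 7 Appendix

In the nonconcave example of MP, $\bar a=1$ and the agent's constraint is

$$\sum_{n=0}^\infty\beta^na_{t+n}^2\ \ge\ \frac{b^2}{1-\beta}\qquad\forall t\ge0.$$

They take $b=\beta^m$ for an integer $m\ge1$. We assume only that $b^2\le\beta$.

Let $W^*$, $L$, $c$, $\phi_a$ and $\phi_\gamma$ now denote the objects of Section 3 with $(b^2,1)$ in place of $(b,\bar a)$. With continuation value $W^*$, the recursive objective of the new problem is

$$
\begin{aligned}
\tilde L(a,\gamma)&=(\mu^0+\gamma^0)(y-a)+(\mu^1+\gamma^1)a^2-\gamma^1\frac{b^2}{1-\beta}+\beta W^*(\mu+\gamma)\\
&=L(a^2,\gamma)-(\mu^0+\gamma^0)(a-a^2).
\end{aligned}
$$

**Proposition 2.** *Let $y>1$, $b>0$ and $b^2\le\beta<1$. Then $W^*(\mu)=\sup_{a\in[0,1]}\inf_{\gamma\ge0}\tilde L$ for all $\mu\in\mathbb R^2_+$. For $\mu\ne0$, the saddle points of $\tilde L$ are exactly the pairs with $\gamma=\phi_\gamma(\mu)$ and*

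$$a\in\begin{cases}\{1\}&\text{if }\mu^0<\mu^1,\\ \{0,1\}&\text{if }\mu^0=\mu^1,\\ \{0\}&\text{if }\mu^0>\mu^1.\end{cases}$$

*At $\mu=0$ they are the pairs with $\gamma=0$ and $a\in[0,1]$.*[^4]

*Proof.* As before we may fix $\gamma^0=0$. The penalty $\mu^0(a-a^2)$ is nonnegative, and it vanishes at $a=0$ and $a=1$, one of which attains the maximum in (5). So $\max_a\tilde L$ is still given by (5), with the same minimizer and the same minimum $W^*(\mu)$.

The penalty does not depend on $\gamma^1$, and $\inf_\gamma L(a^2,\gamma)\le W^*(\mu)$. Hence $a$ guarantees $W^*(\mu)$ in $\tilde L$ if and only if $a^2\in\phi_a(\mu)$ and $\mu^0(a-a^2)=0$. Since $b^2\le\beta$ means $c\le0$, the three values of $\phi_a$ are $\{1\}$, $[0,1]$ and $[0,b^2]$. This gives the stated sets. They are nonempty, so (S) applies. $\square$

From $(1,0)$ the method thus generates exactly the sequences of zeros and ones with $a_0=0$. One of them is the zero sequence, which is infeasible.

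For $b=\beta^m$ the method again returns the true value. Every feasible plan has $\sum_t\beta^ta_t\ge\sum_t\beta^ta_t^2\ge b^2/(1-\beta)$. The plan with $2m$ zeros followed by ones is feasible and attains this bound. The value is therefore $(y-b^2)/(1-\beta)=W^*(1,0)$.

[^4]: MP list $\{0,1\}$ at all equal weights. The origin is an exception, but it is never reached from $(1,0)$.
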